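\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{R\textsuperscript{2}}
\newcommand{\rop}{\mathrm{R}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\title{Robustness and Regularization in Markov Decision Processes:\\
A Proof without Duality or Fixed-Point Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov decision processes (MDPs) evaluate a policy by its worst return over a set of models. Derman, Men, Geist and Mannor showed that, for rectangular sets, this return solves a convex program on the nominal model with a policy regularizer and a value regularizer. Their proof combines the robust Bellman fixed-point theorem, an iteration argument and Fenchel-Rockafellar duality. We prove the same theorem in a few lines from the definition of the discounted return. The main step is that the constraint slack of the worst-case value is at most zero by monotonicity, and at least zero because otherwise some model would do worse than the worst case. No contraction estimate, fixed-point theorem or duality is used, and the uncertainty sets need not be convex, closed or bounded. The argument also covers the non-stochastic kernels that arise in twice regularized (\rr) MDPs.
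\end{abstract}

\noindent\textbf{Keywords:} robust Markov decision processes, regularization, support functions, policy evaluation

\section{Introduction}
\label{sec:intro}

The rewards and transitions of an MDP are rarely known exactly. Robust MDPs respond by letting an adversary select them from an uncertainty set \citep{iyengar,nilim,wiesemann}. Regularized MDPs keep a single model and subtract a penalty in each Bellman update \citep{geist}, which is typically cheaper than solving the adversary's problem.

\citet{derman21,derman23} proved that, with the right penalty, the two approaches give the same value. Let $T^\pi_m$ be the evaluation operator of a policy $\pi$ in a model $m$, and let $\Uc$ be a rectangular set of models around a nominal one $m_0$. Their main theorem \citep[Thm.~2]{derman23} identifies the worst-case value $v^{\pi,\Uc}$ as the solution of
\[
\max_{v\in\R^{\St}}\ \ip{v}{\mu_0}\quad\text{s.t.}\quad v\le T^\pi_{m_0}v-\Omega_{\Uc}(\pi,v),
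\]
where $\Omega_{\Uc}$ is a sum of two support functions.

The delicate point is that $v^{\pi,\Uc}$ is feasible. This vector is defined by a separate infimum at each initial state, so a priori its coordinates come from different models. The usual argument constructs a second vector, the fixed point of a nonlinear contraction, and then shows that the two vectors coincide. We work with $v^{\pi,\Uc}$ alone, so nothing has to be constructed.

Our contributions are as follows. (i)~We give a self-contained proof of the theorem in its full generality; it occupies Appx.~\ref{apx:main} and uses only the definitions and the identity of Sec.~\ref{sec:prelim}. (ii)~We check that the proof applies to norm balls, whose elements need not be transition kernels, and show that some restriction on their radii is necessary. (iii)~We recover \rr{} value functions and optimal policies, again without a fixed-point theorem. Theorems~\ref{thm:reward}--\ref{thm:policy} are due to \citet{derman23} and keep their numbering. Our tools are classical, and Sec.~\ref{sec:related} credits them and compares the proof with earlier ones.

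\section{Preliminaries}
\label{sec:prelim}

We fix notation, record an identity for a single MDP, and then define robust MDPs.

\subsection{Notations}

The state space $\St$ and action space $\A$ are finite, and $\Delta_{\St},\Delta_{\A}$ are their probability simplices. Inequalities, infima and suprema of vectors and matrices are entrywise. We write $\one$ for the all-ones vector, $I$ for the identity matrix and $\norm{\cdot}$ for the Euclidean norm. A nonempty set $Z$ has support function $\sigma_Z(y):=\sup_{z\in Z}\ip{z}{y}$, so that $\inf_{z\in Z}\ip{z}{y}=-\sigma_Z(-y)$.

\subsection{Discounted MDPs}

Fix a discount factor $\gamma\in(0,1)$, an initial distribution $\mu_0\in\Delta_{\St}$ with positive entries, and a policy $\pi=(\pi_s)_{s\in\St}\in\Delta_{\A}^{\St}$. A \emph{model} $m=(P,r)$ has one block $(P_s,r_s)$ per state, where $P_s(s',a):=P(s'|s,a)$ and $r_s(a):=r(s,a)$. Put $r^\pi(s):=\ip{r_s}{\pi_s}$ and $P^\pi(s,s'):=\sum_a\pi_s(a)P(s'|s,a)$. The evaluation operator is $T^\pi_mv:=r^\pi+\gamma P^\pi v$, that is,
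\begin{equation}
\label{eq:block}
T^\pi_mv(s)=\ip{r_s}{\pi_s}+\ip{P_s}{\gamma v\cdot\pi_s},
\qquad\text{where } [v\cdot\pi_s](s',a):=v(s')\pi_s(a).
\end{equation}
All we need from $P$ is that, for some $\beta\in[0,1)$,
\begin{equation}
\label{eq:kernel}
P^\pi\ge0\qquad\text{and}\qquad\gamma P^\pi\one\le\beta\one .
\end{equation}
Every transition kernel satisfies this with $\beta=\gamma$. The \emph{value function} is the discounted return
\[
v^\pi_m:=G_mr^\pi,\qquad\text{where } G_m:=\sum_{t\ge0}(\gamma P^\pi)^t=(I-\gamma P^\pi)^{-1}.
\]
Thus $T^\pi_mv^\pi_m=v^\pi_m$, and the series shows that $G_m\ge I$ and $G_m\one\le\one/(1-\beta)$. Subtracting $v=G_m(v-\gamma P^\pi v)$ from the definition of $v^\pi_m$ gives
\begin{equation}
\label{eq:identity}
v^\pi_m-v=G_m(T^\pi_mv-v)\qquad\text{for all } v\in\R^{\St}.
\end{equation}

\subsection{Robust MDPs}

Let $m_0=(P_0,r_0)$ be a nominal model, with $P_0$ a transition kernel. As in \citet{derman23}, uncertainty sets are \emph{$s$-rectangular}:
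\begin{equation}
\label{eq:U}
\Uc=(P_0+\Pc)\times(r_0+\Rc),\qquad \Pc=\prod_{s\in\St}\Pc_s,\qquad \Rc=\prod_{s\in\St}\Rc_s,
\end{equation}
with nonempty $\Pc_s\subseteq\R^{\St\times\A}$ and $\Rc_s\subseteq\R^{\A}$. The \emph{robust value function} is
\[
v^{\pi,\Uc}(s):=\inf_{m\in\Uc}v^\pi_m(s),\qquad s\in\St .
\]

\begin{assumption}[Well-defined values]
\label{asm:values}
All $P\in P_0+\Pc$ satisfy \eqref{eq:kernel} with a common $\beta<1$, and $\sigma_{\Rc_s}(-\pi_s)<\infty$ for all $s\in\St$.
\end{assumption}

The second condition says that $r^\pi$ is bounded below over $\Uc$. Together with the first, it makes $v^{\pi,\Uc}$ and $\inf_{m\in\Uc}T^\pi_mv$ finite for all $v\in\R^{\St}$.

Asm.~\ref{asm:values} adds nothing to the hypotheses of \citet{derman23}. The first condition holds for any set of transition kernels. The second holds whenever the robust value is a real vector: if it fails at $s$, then changing $r_s$ alone drives $v^\pi_m(s)$ to $-\infty$, since $G_m(s,s)\ge1$.

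\section{Reward-robust MDPs}
\label{sec:reward}

When only the reward is uncertain, the regularizer depends on the policy alone. The next statement is the case $\Pc=\{0\}$ of Thm.~\ref{thm:main} below and needs no separate proof.

\begin{theorem}[Reward-robust MDP]
\label{thm:reward}
Let $\Uc=\{P_0\}\times(r_0+\Rc)$ satisfy Asm.~\ref{asm:values}. Then $v^{\pi,\Uc}$ is the only maximizer of $\ip{v}{\mu_0}$ under the constraints $v(s)\le T^\pi_{m_0}v(s)-\sigma_{\Rc_s}(-\pi_s)$, $s\in\St$.
\end{theorem}

This case already shows why compactness should not be assumed. For $\pi>0$, \citet[Sec.~3.2]{derman23} obtain the negative entropy $\sigma_{\Rc_s}(-\pi_s)=\sum_a\pi_s(a)\ln\pi_s(a)$ from the unbounded set $\Rc_s=\prod_a[-\ln\pi_s(a),\infty)$. The dependence of this set on $\pi$ is harmless, because the policy is fixed.

\section{General robust MDPs}
\label{sec:general}

We now let the transitions vary as well and state the main theorem (see proof in Appx.~\ref{apx:main}).

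\begin{theorem}[General robust MDP]
\label{thm:main}
Let $\pi$ be any policy, and let $\Uc$ as in \eqref{eq:U} satisfy Asm.~\ref{asm:values}. Then $v^{\pi,\Uc}$ is the unique solution of the convex program
\begin{equation}
\label{eq:program}
\max_{v\in\R^{\St}}\ \ip{v}{\mu_0}\quad\text{s.t.}\quad
v(s)\le T^\pi_{m_0}v(s)-\sigma_{\Rc_s}(-\pi_s)-\sigma_{\Pc_s}(-\gamma v\cdot\pi_s)\quad\forall s\in\St .
\end{equation}
It dominates every feasible point and meets every constraint with equality.
\end{theorem}

The idea is easiest to see when infima are attained. The constraints say that $v\le T^\pi_mv$ for every model, so by \eqref{eq:identity} all feasible points lie below $w:=v^{\pi,\Uc}$. Let $d$ be the vector of constraint slacks at $w$. Monotonicity gives $d\le0$, and rectangularity gives one model $m$ with $T^\pi_mw-w=d$. For this model,
\[
0\ \le\ v^\pi_m-w\ =\ d+\gamma P^\pi d+(\gamma P^\pi)^2d+\cdots\ \le\ d\ \le\ 0 ,
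\]
so $d=0$. In general the same chain holds up to an arbitrarily small error.

For Euclidean balls the regularizers are explicit. A ball of positive radius around $P_0$ contains arrays that are not transition kernels, as \citet{kumar} point out. This is the reason for working with \eqref{eq:kernel}, which the following condition guarantees.

\begin{assumption}[Bounded radius]
\label{asm:radius}
For each $s\in\St$, the sets $\Pc_s$ and $\Rc_s$ are closed Euclidean balls centered at $0$ with radii $\alpha^P_s,\alpha^r_s\ge0$, and
\[
\alpha_s^P\le\min_{s',a}P_0(s'|s,a),\qquad \gamma\bigl(1+\alpha_s^P\sqrt{|\St|}\bigr)<1 .
\]
\end{assumption}

These two bounds are equivalent to Asm.~1 of \citet{derman23}. We verify this, and prove the next corollary, in Appx.~\ref{apx:ball}.

\begin{corollary}
\label{cor:ball}
Under Asm.~\ref{asm:radius}, the conclusions of Thm.~\ref{thm:main} hold for every policy $\pi$, and the constraints read
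\begin{equation}
\label{eq:ball}
v(s)\le T^\pi_{m_0}v(s)-\norm{\pi_s}\bigl(\alpha^r_s+\gamma\alpha^P_s\norm{v}\bigr)\qquad\forall s\in\St .
\end{equation}
\end{corollary}

\begin{remark}
\label{rmk:signed}
\citet[Cor.~2]{derman23} state this formula without restricting the radii. With the robust value defined as the worst discounted return, some restriction is necessary: if $P_0+\Pc$ contains arrays with negative entries, the conclusion can fail for arbitrarily small transition radii (see Appx.~\ref{apx:signed}).
\end{remark}

\section{\rr{} MDPs}
\label{sec:r2}

Write $T^{\pi,\rop}v(s)$ for the right-hand side of \eqref{eq:ball}, and let $T^{*,\rop}v:=\max_\pi T^{\pi,\rop}v$. A policy is \emph{greedy} for $v$ if it attains this maximum at every state. One always exists, since $T^{\pi,\rop}v(s)$ depends on the policy only through $\pi_s\in\Delta_{\A}$, and does so continuously. \citet{derman23} define the \rr{} value functions as the fixed points of these operators, after proving that the operators contract. Thm.~\ref{thm:main} provides them directly (see proof in Appx.~\ref{apx:policy}).

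\begin{theorem}[\rr{} optimal policy]
\label{thm:policy}
Under Asm.~\ref{asm:radius}, the only fixed point of $T^{\pi,\rop}$ is $v^{\pi,\Uc}$, and the only fixed point of $T^{*,\rop}$ is $v^*:=\sup_\pi v^{\pi,\Uc}$. A policy $\pi$ satisfies $v^{\pi,\Uc}=v^*$ if and only if it is greedy for $v^*$. It is unique if $\alpha^r_s+\gamma\alpha^P_s\norm{v^*}>0$ for all $s\in\St$.
\end{theorem}

The last condition, implicit in the original statement, says that the regularizer does not vanish. With zero radii, two identical actions can tie.

\section{Related Work}
\label{sec:related}

The proof of Thm.~\ref{thm:main} by \citet{derman23} has three layers. It quotes the fact that $v^{\pi,\Uc}$ is the fixed point of the robust Bellman operator $T:=\inf_mT^\pi_m$. It then iterates an approximate inequality to obtain a robust linear program (their Prop.~2). Finally, it applies Fenchel-Rockafellar duality to the rewards and to the transitions. The last layer is easily removed, and we claim no novelty for doing so. Writing a robust linear constraint with a support function is standard \citep{bental}, and \citet{kumar} compute $T$ for $\ell_p$-constrained sets by separating the noise from the nominal model.

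The substance lies in the first two layers, which go back to \citet{iyengar}, \citet{nilim} and \citet{wiesemann}. The shortest complete route through them that we know has five steps:
(a)~prove that $T$ is a contraction;
(b)~obtain a fixed point $u$ from Banach's theorem;
(c)~compare $u$ with the value of each model;
(d)~select a minimizing or nearly minimizing model at $u$ to conclude that $u=v^{\pi,\Uc}$;
(e)~compare $u$ with each feasible point.
See \citet[Lemma~2]{yang} for a recent short identification of the fixed point and \citet[Lemma~3.1]{gcpetrik} for~(e). Our proof retains one comparison and one selection. It replaces (a), (b) and the auxiliary vector $u$ by the single inequality $T^\pi_mv^{\pi,\Uc}\le T^\pi_mv^\pi_m=v^\pi_m$.

Among other recent treatments, \citet[Sec.~3.2]{gcnotes} models policy evaluation as a minimizing MDP with compact action sets. \citet{gcsiwang} isolate the role of rectangularity, namely that one model solves the minimizations at all states, and we use it in exactly this way. The closest derivation of the program is that of \citet[Lemma~4.2 and Thm.~4.4]{suilen} for polytopes. They bound feasible points by inverting $I-\gamma P^\pi$, as we do. For feasibility they start from the robust Bellman equation, which is the part that our argument proves.

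Our ingredients come from classical dynamic programming. Identity~\eqref{eq:identity} underlies the policy improvement theorem of \citet{howard} and the performance difference lemma of \citet{kakade}. Our main step is a policy improvement step for the adversary, taken at the infimum of all values rather than at the value of one model. The inequality $Tw\le w$ for such an infimum $w$ is familiar from abstract dynamic programming \citep{denardo,bertsekas}, and \citet{sargent} and \citet{peng} develop optimality theories based on order in place of contraction. When infima are attained, our step amounts to the chain $w\le v^\pi_m\le T^\pi_mw=Tw\le w$, which may well be folklore in that area. What we add is that this step, with an $\epsilon$ of room, proves the whole robustness-regularization equivalence for arbitrary rectangular sets.

\section{Conclusion and future work}

The equivalence between robust and twice regularized MDPs follows from one linear identity, the inequality $G_m\ge I$, and a state-by-state choice of model. The robust Bellman equation comes out of the proof instead of being assumed. We have not revisited the planning and learning algorithms of \citet{derman23}, whose convergence analysis does use contraction. In view of Rmk.~\ref{rmk:signed}, it would be useful to bound the gap between \rr{} values and worst-case returns when the nominal kernel is sparse.

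\appendix

\section{General robust MDPs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

\begin{theorem*}[General robust MDP]
Under Asm.~\ref{asm:values}, $v^{\pi,\Uc}$ is the unique solution of the convex program \eqref{eq:program}. It dominates every feasible point and meets every constraint with equality.
\end{theorem*}

\begin{proof}
Drop the superscript $\pi$, and put $w:=\inf_{m\in\Uc}v_m=v^{\pi,\Uc}$ and $Tv:=\inf_{m\in\Uc}T_mv$.

\medskip\noindent\textit{The constraints say $v\le Tv$.}
By \eqref{eq:block} and \eqref{eq:U},
\[
Tv(s)=T_{m_0}v(s)+\inf_{x\in\Rc_s}\ip{x}{\pi_s}+\inf_{y\in\Pc_s}\ip{y}{\gamma v\cdot\pi_s},
\]
which is the right-hand side of the constraint in \eqref{eq:program}. As an infimum of affine functions, it is concave in $v$, so the program is convex.

\medskip\noindent\textit{Feasible points lie below $w$.}
If $v\le Tv$, then $v_m-v=G_m(T_mv-v)\ge0$ for all $m\in\Uc$ by \eqref{eq:identity}. Hence $v\le w$.

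\medskip\noindent\textit{The slack $d:=Tw-w$ is zero.}
For all $m\in\Uc$ we have $T_mw\le T_mv_m=v_m$, because $w\le v_m$ and $P^\pi\ge0$. Taking infima gives $d\le0$. Now let $\epsilon>0$. Since $T_mw(s)$ depends only on the block of $m$ at $s$, and blocks can be chosen independently, some $m\in\Uc$ satisfies $T_mw\le Tw+\epsilon\one$. Then
\begin{align*}
0\le v_m-w&=G_m(T_mw-w) &&[\text{definition of $w$, and \eqref{eq:identity}}]\\
&\le G_md+\epsilon\,G_m\one &&[\text{choice of $m$, and } G_m\ge0]\\
&\le d+\frac{\epsilon}{1-\beta}\one . &&[G_m\ge I,\ d\le0,\ G_m\one\le\one/(1-\beta)]
\end{align*}
As $\epsilon$ is arbitrary, $d=0$.

\medskip
So $w$ is feasible and dominates every feasible point. Since $\mu_0>0$, it is the only maximizer.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ball}}
\label{apx:ball}

\begin{proof}
Let $y\in\Pc_s$. Its entries are at most $\alpha^P_s$ in absolute value, so $P_0(s'|s,a)+y(s',a)\ge0$. By Cauchy-Schwarz, $\sum_{s'}y(s',a)\le\alpha^P_s\sqrt{|\St|}$ for each $a$. Averaging over actions gives \eqref{eq:kernel} with $\beta:=\max_s\gamma(1+\alpha^P_s\sqrt{|\St|})<1$. A centered ball of radius $\alpha$ has support function $\alpha\norm{\cdot}$, so Asm.~\ref{asm:values} holds. Since $\norm{v\cdot\pi_s}=\norm{v}\,\norm{\pi_s}$, the constraints in \eqref{eq:program} become \eqref{eq:ball}.
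\end{proof}

Asm.~1 of \citet{derman23} places two bounds on $\alpha^P_s$. One is $(1-\gamma-\epsilon_s)/(\gamma\sqrt{|\St|})$ for some $\epsilon_s>0$, which is our second bound. The other is the minimum of $\sum_{a,s'}x(a)P_0(s'|s,a)z(s')$ over nonnegative Euclidean unit vectors $x,z$. The entries of such a vector sum to at least $1$, so this minimum is at least $\min_{s',a}P_0(s'|s,a)$. Coordinate vectors attain that value, which gives our first bound.

\subsection{Proof of Remark~\ref{rmk:signed}}
\label{apx:signed}

\begin{proof}
Take two states, one action, $\gamma=1/2$, $P_0=I$ and $r_0=(0,1)$. Let the radii be $\alpha^r=(0,1)$ and $\alpha^P=(\alpha,0)$, with $0<\alpha<1/\sqrt2$. All returns converge, since the absolute row sums of $\gamma P$ are at most $(1+\alpha\sqrt2)/2<1$. The constraints \eqref{eq:ball} reduce to $v(1)\le-\alpha\norm{v}$ and $v(2)\le0$, so the program has the unique solution $v=0$. However, the model with reward $r_0$ and transition rows $(1,-\alpha)$ and $(0,1)$ belongs to $\Uc$ and has value $(-2\alpha,2)$. Hence $v^{\pi,\Uc}(1)\le-2\alpha<0$.
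\end{proof}

\section{\rr{} MDPs}

\subsection{Proof of Theorem~\ref{thm:policy}}
\label{apx:policy}

\begin{proof}
Write $T^\pi$, $T^*$ and $v^\pi$ for $T^{\pi,\rop}$, $T^{*,\rop}$ and $v^{\pi,\Uc}$. By Appx.~\ref{apx:main}--\ref{apx:ball}, the operator $T^\pi=\inf_mT^\pi_m$ is monotone and fixes $v^\pi$. Moreover,
\begin{equation}
\label{eq:compare}
v\le T^\pi v\ \Longrightarrow\ v\le v^\pi,\qquad\qquad T^\pi v\le v\ \Longrightarrow\ v^\pi\le v .
\end{equation}
The first implication is part of Thm.~\ref{thm:main}. For the second, given $\epsilon>0$, choose $m\in\Uc$ with $T^\pi_mv\le v+\epsilon\one$. Then \eqref{eq:identity} gives $v^\pi\le v^\pi_m\le v+\epsilon\one/(1-\beta)$. By \eqref{eq:compare}, $T^\pi$ has no other fixed point.

\medskip\noindent\textit{Optimality.}
The vector $v^*$ is finite, because $v^\pi\le v^\pi_{m_0}\le\norm{r_0}_\infty\one/(1-\gamma)$. For each policy, $v^\pi=T^\pi v^\pi\le T^\pi v^*\le T^*v^*$, so $v^*\le T^*v^*$. If $\pi$ is greedy for $v^*$, this reads $v^*\le T^\pi v^*$, and \eqref{eq:compare} gives $v^*\le v^\pi$. Therefore $v^\pi=v^*$ and $T^*v^*=T^\pi v^\pi=v^*$. Conversely, if $v^\pi=v^*$, then $T^\pi v^*=v^*=T^*v^*$, so $\pi$ is greedy.

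\medskip\noindent\textit{Uniqueness.}
Suppose $v=T^*v$. Applying \eqref{eq:compare} to a policy that is greedy for $v$ gives $v\le v^*$. Since $T^\pi v\le v$ for all $\pi$, it also gives $v^*\le v$. Finally, distinct points of $\Delta_{\A}$ are never proportional, so the Euclidean norm is strictly convex on $\Delta_{\A}$. If its coefficient $\alpha^r_s+\gamma\alpha^P_s\norm{v^*}$ is positive, then $\pi_s\mapsto T^\pi v^*(s)$ is strictly concave and has only one maximizer.
\end{proof}

\end{document}
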